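# On Learning to Route with One Expert per Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Dikkala et al. (2023) showed that the softmax router of a Mixture-of-Experts (MoE) model separates a mixture of $k$ Gaussians if it has $O(k\log k)$ experts and is initialized at training examples. We prove that exactly $k$ experts suffice, starting from data-independent Gaussian weights. The architecture and the square loss are unchanged, and no load balancing is used. The router is trained by noisy gradient descent with weight decay, and the experts are refitted at each step. Training takes polynomially many steps and a number of samples that does not grow with the dimension. The mixture weights may be unequal and unknown, and the labels may be noisy.

The theorem assumes dimension at least polynomial in $k$, nearly orthogonal (for example, random) centers, and a logarithmic factor more separation than Dikkala et al. After an unsupervised whitening step, a separation condition that does not involve the dimension is enough.

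## 1 Introduction

An MoE layer consists of several small networks, called experts, and a router that decides which expert handles each input (Jacobs et al., 1991; Shazeer et al., 2017). When the data fall into clusters, one hopes that training gives each cluster its own expert.

Dikkala et al. (2023, Theorem 2) studied this for a uniform mixture of $k$ Gaussians with one target vector per cluster. They set the rows of the router to $\Theta(k\log k)$ random training examples. Every cluster then owns a row before training begins, and a small router learning rate preserves this assignment. In their experiments, however, $k$ experts already bring the loss close to zero, and they point out that their theorem does not explain this. They also expect their result to extend to unequal mixture weights. This leaves three questions:

- Do $k$ experts suffice for $k$ clusters?
- Can training find the routing from an initialization that knows nothing about the data?
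- Can it do so when the mixture weights are unequal and unknown?

### 1.1 Our Theoretical Results

Theorem 1 answers all three questions affirmatively in high dimension, for gradient descent with Gaussian noise added to the router updates. It holds for every polynomially bounded number $m\ge k$ of experts. This is optimal, since fewer than $k$ experts cannot keep $k$ clusters apart. Theorem 2 adds an unsupervised preprocessing step. It allows general linearly independent centers, and its separation condition does not involve the dimension.

The table compares the guarantees for spherical clusters of variance $\sigma^2$ in $\mathbb R^d$. Here $N$ bounds the number of experts and the inverses of the smallest weight, the label gap and the target error.

| | Experts | Router initialization | Weights | Separation |
|---|---|---|---|---|
| Dikkala et al. (2023) | $O(k\log k)$ | data points | uniform | $\sigma\sqrt d$, random centers |
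| Candocia et al. (2026) | $m\gtrsim\pi_{\min}^{-1}\log k$ | data points | unequal | $\sigma\sqrt{md}$, any centers |
| Theorem 1 | $k$ | Gaussian | unequal | $\sigma\sqrt d\log N$, random centers, $d\ge\mathrm{poly}(N)$ |
| Theorem 2 (with preprocessing) | $k$ | Gaussian | unequal | $\sigma\,\mathrm{poly}(N)$ in least singular value |

### 1.2 Prior work

The closest work is Dikkala et al. (2023), whose model we use. Their guarantee from random initialization covers two symmetric truncated Gaussians. As in that result, we let the experts adapt much faster than the router.

Chen et al. (2022), Kawata et al. (2025) and Liao and Kyrillidis (2025) analyze gradient training with nonlinear experts. Candocia et al. (2026) prove global convergence of gradient EM for Gaussian-gated linear experts. These papers treat richer experts than we do. All of them use $\Omega(k\log k)$ experts, so that every component is covered at initialization. To our knowledge, no earlier polynomial-time guarantee for gradient training of the model of Dikkala et al. uses exactly $k$ experts for general $k$ without an auxiliary loss.

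Exact parameterization is a known difficulty. The likelihood of a Gaussian mixture has bad local maxima when $k\ge3$ (Jin et al., 2016). Luo and Mixon (2025) and Mena (2026) improve such landscapes with transport constraints that encode the mixture weights. For MoE models, low square loss need not mean hard routing: with a single target, joint gradient flow stops at a soft mixture (Xu et al., 2026).

Our proof borrows several ideas:

- General bounds for noisy gradient descent on nonconvex losses are exponential (Raginsky et al., 2017), but a good set can be reached long before mixing (Zhang et al., 2017).
- At a random time the iterate has small Fisher information (Balasubramanian et al., 2022). Liu et al. (2024) use such *local stationarity* to prove optimization guarantees, and we follow their strategy.
- We compare nearby routers in the manner of canonical paths (Jerrum and Sinclair, 1989). Our moves resemble Hartigan's rule (Telgarsky and Vattani, 2010) and center swaps for $k$-means (Kanungo et al., 2004).

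The new ingredient is Proposition 1. It shows that the router can free a redundant expert and give it to a poorly served cluster at polynomial cost.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. Unmarked norms are Euclidean or Frobenius, and $|\cdot|_\infty$ is the largest absolute entry. On any Euclidean space, $\gamma$ is the standard Gaussian measure and $\varphi$ is its density.

**Data.** A hidden cluster $c\in[k]$ is drawn with probability $\pi_c$, and then $x\sim\mathcal N(\mu_c,\Sigma_c)$ in $\mathbb R^d$. The radius of the cluster is $s_c=\sqrt{\operatorname{tr}\Sigma_c}$, which equals $\sigma_c\sqrt d$ in the spherical case. The label is a vector $y$ with $\|y\|\le1$ and $\mathbb E[y\mid x,c]=v_c$. Dikkala et al. take $y=v_c$. We also allow, for instance, a single coin flip whose bias depends on the cluster.

**MoE architecture.** There are $m$ constant experts $U=(u_1,\dots,u_m)$ and a router $W\in\mathbb R^{m\times d}$. In training, the output is $\sum_jp_j(x)u_j$ with $p(x)=\operatorname{softmax}(\rho Wx)$. The scalar $\rho$ only fixes the units of $W$. At test time, $x$ goes to the expert $J(x)=\arg\max_j(Wx)_j$.

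**Training.** Given $n$ samples, let

$$\hat R(W,U)=\frac1n\sum_{l=1}^n\Big\|\sum_jp_j(x_l)u_j-y_l\Big\|^2,\qquad L(W)=\min_U\big\{\hat R(W,U)+\lambda\|U\|^2\big\}.$$

The minimizer $\hat U(W)$ is a ridge regression. We draw $W_0\sim\gamma$ and iterate

$$W_{t+1}=(1-h)W_t-h\beta\nabla L(W_t)+\sqrt{2h}\,\xi_t,\qquad \xi_t\sim\gamma\text{ independently}.\tag{1}$$

This is noisy gradient descent on the square loss with weight decay on both layers. The output is $(W_t,\hat U(W_t))$ at a uniformly random step $t$.

## 3 Theoretical Results

We state the results informally here. Formal statements and complete proofs are in the appendices.

### 3.1 Router Learns $k$ Clusters with $k$ Experts

**Theorem 1.** *(Informal) Let $k\le m\le N$, and let all mixture weights and all distances between the $v_c$ be at least $1/N$. Suppose the clusters have effective dimension at least $\mathrm{poly}(N)$ and polynomially comparable scales. Suppose also that the centers are nearly orthogonal, with $\|\mu_c\|\gtrsim s_c\log N$. Then, with $\mathrm{poly}(N)$ samples and $d\cdot\mathrm{poly}(N)$ steps of (1), with high probability the router sends different clusters to disjoint sets of experts, up to error $1/N$. For $m=k$ it matches clusters and experts one to one.*

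To see why, note that a random router of large norm behaves like a hash function from clusters to experts. With $m=k$, some clusters share an expert and some experts are redundant. The loss is almost constant while the assignment stays the same, so the noise moves the router freely. The gradient blocks changes of assignment that raise the loss.

Suppose two clusters share an expert. An expert with no traffic can take over one of them without the loss rising on the way, because refitting moves its output to that cluster's label.

The difficulty is that a redundant expert may still receive a little traffic from each of the $k$ clusters. All of this traffic must be removed first, and paying a constant factor per cluster would give exponential time. We use the symmetry of the Gaussian measure among experts to pay only $1+O(1/m)$ per cluster (Claim 3).

### 3.2 Separation That Does Not Grow with the Dimension

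**Theorem 2.** *(Informal) Suppose the matrix of centers is polynomially conditioned, and its least singular value is at least $\mathrm{poly}(N)$ times the largest directional standard deviation of a cluster. Whiten the top $k$ principal components of the inputs, pad with zeros, and add Gaussian noise. Then the conclusion of Theorem 1 holds, in any dimension $d\ge k$.*

For $d\ge\mathrm{poly}(N)$, this includes random centers at distance a constant multiple of $\sigma\sqrt d$, which is the separation of Dikkala et al. The projection and whitening steps are standard (Vempala and Wang, 2004; Hsu and Kakade, 2013).

## 4 Conclusion

Earlier guarantees use spare experts so that the initialization covers every cluster. For high-dimensional Gaussian clusters this is unnecessary. Noisy gradient descent repairs a wrong initial assignment in polynomial time, with one expert per cluster and no knowledge of the mixture weights.

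### 4.1 Open Questions

Can the logarithm in the separation of Theorem 1 be removed without preprocessing? Can minibatch noise replace the injected noise? Does the result extend to linear experts?

## Limitations

Our theorems do not cover every instance allowed by Dikkala et al. We require distinct mean labels, since the loss gives no reason to separate clusters with equal labels. We also do not treat separation $O(\sigma\sqrt d)$ when $d$ is close to $k$.

The algorithm uses injected noise and exact refitting of the experts, and the guarantee is for a random iterate. We make no claim about noiseless gradient descent. The polynomial exponents are very large and have not been optimized.

## References

- D. Bakry, I. Gentil, M. Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. 2022. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*.
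- H. Brascamp, E. Lieb. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- A. Candocia, A. Varma, M. Davenport. 2026. Provably learning mixtures of linear experts. arXiv:2611.05184.
- Z. Chen, Y. Deng, Y. Wu, Q. Gu, Y. Li. 2022. Towards understanding mixture of experts in deep learning. arXiv:2208.02813.
- A. Dalalyan. 2017. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B* 79.
- N. Dikkala, N. Ghosh, R. Meka, R. Panigrahy, N. Vyas, X. Wang. 2023. On the benefits of learning to route in mixture-of-experts models. *EMNLP*.
- D. Hsu, S. Kakade. 2013. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*.
- R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. 1991. Adaptive mixtures of local experts. *Neural Computation* 3.
- M. Jerrum, A. Sinclair. 1989. Approximating the permanent. *SIAM J. Comput.* 18.
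- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. 2016. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*.
- T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. 2004. A local search approximation algorithm for k-means clustering. *Comput. Geom.* 28.
- R. Kawata, K. Matsutani, Y. Kinoshita, N. Nishikawa, T. Suzuki. 2025. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*.
- F. Liao, A. Kyrillidis. 2025. Guided by the experts: provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. 2024. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.
- W. Luo, D. Mixon. 2025. BalLOT: balanced k-means clustering with optimal transport. arXiv:2512.05926.
- G. Mena. 2026. On model-based clustering with entropic optimal transport. arXiv:2605.03240.
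- M. Raginsky, A. Rakhlin, M. Telgarsky. 2017. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*.
- N. Shazeer et al. 2017. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. *ICLR*.
- M. Telgarsky, A. Vattani. 2010. Hartigan's method: k-means clustering without Voronoi. *AISTATS*.
- S. Vempala, G. Wang. 2004. A spectral algorithm for learning mixture models. *JCSS* 68.
- S. Xu, M. Deng, T. Zeng. 2026. Softmax routing dynamics in mixture-of-experts models: collapse and recovery. arXiv:2610.39442.
- Y. Zhang, P. Liang, M. Charikar. 2017. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.

## A Proof of Theorem 1

The formal statement is as follows.

**Theorem 3.** *There are absolute constants $C,N_0$ with the following property. Let $N\ge N_0$ and $2\le k\le m\le N$. Assume, for all clusters $c\ne c'$:*

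1. *$\pi_c\ge1/N$ and $\|v_c-v_{c'}\|\ge1/N$;*
2. *$s_c\ge1$ (a choice of units) and $Cs_c\log N\le\|\mu_c\|\le N$;*
3. *$\|\Sigma_c\|_{\rm op}\le N^{-C}s_c^2$ and $|\langle\mu_c,\mu_{c'}\rangle|\le N^{-C}\|\mu_c\|\|\mu_{c'}\|$.*

*Take $n\ge N^C$ samples and set $\beta=N^{18}$, $\lambda=N^{-21}$, $\rho=N^{53}$. There are a step size $h$ and a number of steps at most $dN^C$, depending only on $N$ and $d$, for which the output of (1) has the following property with probability at least $1-1/N$. There are disjoint nonempty sets $S_1,\dots,S_k\subseteq[m]$ such that, for a fresh example,*

$$\Pr[J(x)\in S_c\mid c]\ge1-1/N\quad\text{for every }c,\qquad \mathbb E\|u_{J(x)}-v_c\|^2\le1/N.$$

*In particular, if $m=k$, each $S_c$ is a single expert.*

For spherical Gaussians whose centers have independent uniform directions, Assumption 3 holds with high probability once $d\ge N^{2C+1}$.

Throughout, $C$ and then $N_0$ are sufficiently large. Exponents written $O(1)$ do not depend on $C$. We set

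$$\varepsilon=N^{-6},\quad\theta=N^{-17},\quad\eta=N^{-20},\quad b=4\sqrt{\log N},\quad B=3b,\quad w=\frac1{10B}.$$

Thus $\beta\theta=N$ and $e^{8\beta\eta}\le2$. We use three standard facts.

**(F1)** (Brascamp and Lieb, 1976.) Let $K$ be convex with $\gamma(K)>0$. If $f$ is $C^1$ and has $\gamma$-average $\bar f$ on $K$, then $\int_K(f-\bar f)^2d\gamma\le\int_K\|\nabla f\|^2d\gamma$. Consequently, for $D\subseteq K$,

$$\int_Df^2d\gamma\le\frac{2\gamma(D)}{\gamma(K)}\int_Kf^2d\gamma+2\int_K\|\nabla f\|^2d\gamma.\tag{2}$$

**(F2)** (Entropy dissipation; Bakry et al., 2014, Section 5.2.) Let $V$ be smooth with Lipschitz gradient, and let $\nu_\infty\propto e^{-V}$ be a probability measure. Let $\nu_t$ be the law at time $t$ of the diffusion with drift $-\nabla V$ driven by $\sqrt2$ times Brownian motion, and put $q_t=d\nu_t/d\nu_\infty$. If $q_0$ lies between two positive constants, then for $t>0$ the density $q_t$ is smooth and obeys the same bounds. Moreover,

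$$4\int_0^T\!\!\int\|\nabla\sqrt{q_t}\|^2d\nu_\infty\,dt\le\mathrm{KL}(\nu_0\|\nu_\infty).$$

**(F3)** (Girsanov's formula; see Dalalyan, 2017.) Let $\tilde X$ be the Euler scheme for this diffusion, with the same initial law and with the drift frozen on intervals of length $h$. On $[0,T]$, the KL divergence of its path law from that of the diffusion is

$$\frac14\int_0^T\mathbb E\|\nabla V(\tilde X_t)-\nabla V(\tilde X_{h\lfloor t/h\rfloor})\|^2dt.$$

### A.1 An Idealized Router

We first study a table $Z\in\mathbb R^{m\times k}$ whose column $Z_c$ holds the scores of the experts on cluster $c$. Section A.3 relates it to the network.

Let $a_c=\|\mu_c\|/s_c\in[C\log N,N]$ and $g\sim\mathcal N(0,I_m)$. For a column $z\in\mathbb R^m$, the *winner* is $J_c(z)=\arg\max_j(a_cz_j+g_j)$. Define

$$F(Z,U)=\sum_c\pi_c\,\mathbb E\|u_{J_c(Z_c)}-v_c\|^2,\qquad\Phi(Z)=\min_UF(Z,U).$$

The minimum is attained when each expert is the weighted mean of the labels it receives. In Sections A.1 and A.2 we therefore restrict every $u_j$ to the unit ball. The *cost* $\|u_j-v_c\|^2$ of expert $j$ on cluster $c$ then lies in $[0,4]$, and $\Phi$ is continuous.

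The *window* of a column is $A(z)=\{j:z_j>\max_iz_i-w\}$. By a Gaussian tail bound, for large $C$,

$$\Pr[J_c(z)\notin A(z)]\le m\,e^{-a_c^2w^2/4}\le\eta.\tag{3}$$

An expert is *preferred* by cluster $c$ at $(Z,U)$ if it lies in $A(Z_c)$ and has the least cost on $c$ among the members of $A(Z_c)$. Let

$$K_j=\{z\in[-\beta,\beta]^m:z_j\ge z_i+w\text{ for all }i\ne j\}.$$

These sets are convex and disjoint, and $A(z)=\{j\}$ on $K_j$. If $|z|_\infty\le B$ and $j\in A(z)$, then $z+2we_j\in K_j$. Also, since $6wB+18w^2<\log2$,

$$\tfrac12\le\varphi(z+\Delta)/\varphi(z)\le2\qquad\text{whenever }|z|_\infty\le B,\ \|\Delta\|_1\le6w.\tag{4}$$

**Lemma 1.** *Let $j$ be preferred by $c$ at $(Z,U)$. Raising $Z_{jc}$ by any amount increases $F(\cdot,U)$ by at most $4\eta$. Replacing $Z_c$ by any point of $K_j$ increases it by at most $8\eta$.*

*Proof.* Use the same $g$ before and after the change. By (3), the old winner costs at least as much as $j$, except with probability $\eta$. In the first case, the new winner is either the old winner or $j$. In the second case, it is $j$ except with probability $\eta$. ∎

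### A.2 Locally Stationary Distributions Have Low Loss

Let $Q=[-\beta,\beta]^{m\times k}$ and $\omega=e^{-\beta\Phi}\varphi$. For a $C^1$ function $f$, write

$$\mathcal M=\int_Qf^2\omega\,dZ,\qquad\mathcal E=\int_Q\|\nabla f\|^2\omega\,dZ.$$

**Proposition 1.** *There is an absolute constant $C_0$, independent of $C$, such that for every such $f$,*

$$\int_{Q\cap\{\Phi>\varepsilon\}}f^2\omega\,dZ\le N^{-2}\mathcal M+N^{C_0}\mathcal E.$$

The proof moves mass along line segments, using the following lemma.

**Lemma 2.** *Fix a shift $\Delta$ and a measurable $\psi\ge0$. Suppose that whenever $\psi(Z)>0$ and $t\in[0,1]$, we have $Z+t\Delta\in Q$ and $\psi(Z)\varphi(Z)\le\alpha\,\omega(Z+t\Delta)$. Then*

$$\int f^2\psi\,d\gamma\le2\int f(Z+\Delta)^2\psi(Z)\,d\gamma(Z)+2\alpha\|\Delta\|^2\mathcal E.$$

*If also $\psi(Z)\varphi(Z)\le\alpha'\omega(Z+\Delta)$, the first term on the right is at most $2\alpha'\mathcal M$. If $\Delta$ is supported on one column, the same statements hold with the other columns fixed.*

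*Proof.* By Cauchy–Schwarz,

$$f(Z)^2\le2f(Z+\Delta)^2+2\|\Delta\|^2\int_0^1\|\nabla f(Z+t\Delta)\|^2dt.$$

Multiply by $\psi\varphi$, integrate, apply the hypotheses, and translate the variable of integration. ∎

For each $Z$, take its optimal $U$. A *selection* is a map $c\mapsto j(c)$ that chooses a preferred expert for every cluster. We cover $Q\cap\{\Phi>\varepsilon\}$ by three sets:

- $\mathcal B_1$ consists of the $Z\in Q$ with $|Z|_\infty>B$.
- $\mathcal B_2$ consists of the $Z$ with $|Z|_\infty\le B$ and $\Phi(Z)>\varepsilon$ that have an injective selection.
- $\mathcal B_3$ consists of the $Z$ with $|Z|_\infty\le B$ that have a non-injective selection.

**Claim 1.** $\int_{\mathcal B_1}f^2\omega\le8N^{-6}\mathcal M+N^{O(1)}\mathcal E$.

*Proof.* Take a column $z$ with $|z|_\infty>3b$, and keep the optimal $U$ fixed. We find an entry of absolute value at least $b$ that can be moved a distance $b$ toward zero, with $F(\cdot,U)$ never rising more than $4\eta$ above its initial value.

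- Suppose $\max z>3b$. Among the entries exceeding $\max z-2b$, lower one whose expert has the greatest cost. The winner changes only by leaving this expert. All entries outside the chosen group stay at least $b\ge w$ below the current maximum. By (3), the new winner is therefore in the group except with probability $\eta$.
- Suppose $\max z\le-b$. Raise a preferred entry and apply Lemma 1.
- Otherwise $\max z>-b$ and some entry is below $-3b$. Raise that entry. It stays outside the window, so the winner changes with probability at most $\eta$.

The move stays in $Q$. Along it $\varphi$ increases, in total by a factor of at least $e^{b^2/2}=N^8$. There are at most $2N^2$ such shifts. For each one, apply Lemma 2 with $\alpha=2$ and $\alpha'=2N^{-8}$, taking $\psi=e^{-\beta\Phi}$ on the set where the hypotheses hold and $\psi=0$ elsewhere. These sets cover $\mathcal B_1$. ∎

**Claim 2.** $\int_{\mathcal B_2}f^2\omega\le4N^2e^{-N}\mathcal M+N^{O(1)}\mathcal E$.

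*Proof.* Put $r_{ic}=\pi_c\Pr[J_c(Z_c)=i]\,(u_i-v_c)$. Optimality of $U$ gives $\sum_cr_{ic}=0$ for each $i$. Since each expert is selected at most once,

$$\varepsilon<\Phi(Z)\le2\sum_{i,c}\|r_{ic}\|\le4\sum_{(i,c):\,i\ne j(c)}\|r_{ic}\|.$$

So $\|r_{ic}\|\ge N^{-8}/4$ for some pair with $i\ne j(c)$.

Raise $Z_{j(c)c}$ by $2w$. By Lemma 1, $F(\cdot,U)$ rises by at most $4\eta$ along the way. At the end, expert $i$ wins on cluster $c$ with probability at most $\eta$. Its new total residual $\sum_{c'}r_{ic'}$ therefore has norm at least $N^{-8}/4-2\eta\ge N^{-8}/5$.

Refitting $u_i$ lowers $F$ by the square of this norm divided by the total probability of expert $i$, which is at most one. Hence $\Phi$ has fallen by at least $N^{-16}/25-4\eta\ge\theta$. By (4), Lemma 2 applies with $\alpha=4$ and $\alpha'=2e^{-N}$. Sum over the at most $N^2$ shifts. ∎

We turn to $\mathcal B_3$. Since $m\ge k$, a non-injective selection misses some expert $i$. It also assigns the same expert to two clusters. By Assumption 1, that expert has cost at least $1/(4N^2)$ on one of the two. Because it is preferred, so does every expert in that cluster's window.

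There are at most $N^2$ choices of $i$ and this cluster. Fix one, and renumber the clusters so that the poorly served cluster is $k$. We remove expert $i$ from the other windows one at a time. For $0\le l\le k-1$, call $(Z,U)$ *$l$-admissible* if $Z\in Q$ and:

- for $c\le l$, we have $i\notin A(Z_c)$;
- for $l<c<k$, we have $|Z_c|_\infty\le B$, and some expert other than $i$ is preferred by $c$;
- $|Z_k|_\infty\le B$, and every expert in $A(Z_k)$ has cost at least $1/(4N^2)$ on cluster $k$.

Here $U$ need not be optimal for $Z$. Define

$$\psi_l(Z)=\sup\{e^{-\beta F(Z,U)}:(Z,U)\text{ is }l\text{-admissible}\},\qquad I_l=\int f^2\psi_l\,d\gamma,$$

with $\sup\emptyset=0$. The constraints on $U$ depend on $Z$ only through its windows, so $\psi_l$ is piecewise continuous. We always have $\psi_l\le e^{-\beta\Phi}$. On the part of $\mathcal B_3$ under consideration, $\psi_0=e^{-\beta\Phi}$. It therefore suffices to bound $I_0$.

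**Claim 3.** *For $1\le l\le k-1$, we have $I_{l-1}\le(1+512/m)\,I_l+17m\,\mathcal E$.*

*Proof.* Fix all columns except $z=Z_l$. We prove the inequality on this slice, with $\mathcal E$ denoting the integral over the slice. Integrating over the other columns then gives the claim.

If $i\notin A(z)$, then $\psi_{l-1}(z)\le\psi_l(z)$. To handle the remaining $z$, let

$$T_j=\{z:|z|_\infty\le B,\ i,j\in A(z)\}\qquad(j\ne i).$$

On $T_j$, define $\psi^{(j)}$ like $\psi_{l-1}$, but with the supremum restricted to those $U$ for which cluster $l$ prefers $j$. Set $\psi^{(j)}=0$ off $T_j$. Then

$$\psi_{l-1}\le\psi_l+\sum_{j\ne i}\psi^{(j)}.\tag{5}$$

Let $\kappa_j=\sup_z\psi^{(j)}(z)$. Take any pair $(z,U)$ contributing to this supremum, and replace $z$ by any point of $K_j$. The new pair is $l$-admissible, and by Lemma 1 its loss is larger by at most $8\eta$. Hence

$$\kappa_j\le2\psi_l\le2e^{-\beta\Phi}\qquad\text{everywhere on }K_j.\tag{6}$$

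Next we compare Gaussian volumes. Every point of $T_j+2we_i+4we_j$ has its largest entry at $j$ and its second largest at $i$. By symmetry, that event has probability $1/(m(m-1))$. So (4) gives $\gamma(T_j)\le4/m^2$. The set $D_j=T_j+2we_j\subseteq K_j$ then has $\gamma(D_j)\le8/m^2$.

The points of $[-B,B]^m$ whose largest entry is at $j$ have measure at least $1/(2m)$. Shifting them by $we_j$ puts them in $K_j$, so $\gamma(K_j)\ge1/(4m)$. Thus

$$\gamma(D_j)/\gamma(K_j)\le32/m.\tag{7}$$

By Lemma 1 and (4), Lemma 2 applies to $\psi^{(j)}$ with $\Delta=2we_j$ and $\alpha=4$. Combining it with (4), (2), (7) and (6), in that order, gives

$$\begin{aligned}\int f^2\psi^{(j)}d\gamma&\le4\kappa_j\int_{D_j}f^2d\gamma+\mathcal E\\&\le\frac{256\kappa_j}m\int_{K_j}f^2d\gamma+8\kappa_j\int_{K_j}\|\nabla f\|^2d\gamma+\mathcal E\\&\le\frac{512}m\int_{K_j}f^2\psi_l\,d\gamma+17\mathcal E.\end{aligned}$$

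The sets $K_j$ are disjoint. Summing over $j$ and using (5) completes the proof. ∎

Expert $i$ is now free to take over cluster $k$.

**Claim 4.** $I_{k-1}\le N^{O(1)}(e^{-N}\mathcal M+\mathcal E)$.

*Proof.* Let $(Z,U)$ be $(k-1)$-admissible. Obtain $U'$ from $U$ by setting $u_i=v_k$, and let $\Delta$ raise $Z_{ik}$ by $3B$.

On each cluster $c<k$, expert $i$ wins with probability at most $\eta$. On cluster $k$ its cost is now zero, and the shift can change the winner only to $i$. Therefore

$$\Phi(Z+t\Delta)\le F(Z+t\Delta,U')\le F(Z,U)+4\eta\qquad(0\le t\le1).$$

At $t=1$, column $k$ lies in $K_i$. Its expected cost has fallen from at least $(1-\eta)/(4N^2)$ to at most $4\eta$. Since $\pi_k\ge1/N$, we get $\Phi(Z+\Delta)\le F(Z,U)-\theta$.

The moving entry stays in $[-B,4B]$, so $\varphi$ falls by a factor of at most $e^{8B^2}=N^{O(1)}$. Take the supremum over $U$, and apply Lemma 2 to $\psi_{k-1}$ with $\alpha=2e^{8B^2}$ and $\alpha'=e^{8B^2-N}$. ∎

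*Proof of Proposition 1.* Since $k\le m$, iterating Claim 3 gives $I_0\le e^{512}(I_{k-1}+17N^2\mathcal E)$. Apply Claim 4 and sum over the choices of expert and cluster. This gives $\int_{\mathcal B_3}f^2\omega\le N^{O(1)}(e^{-N}\mathcal M+\mathcal E)$. Adding Claims 1 and 2 proves the proposition for $N\ge N_0$. ∎

### A.3 From the Network to the Idealized Router

Let $\bar M$ have columns $\mu_c/\|\mu_c\|$, and put $H=\bar M(\bar M^\top\bar M)^{-1/2}$. The columns of $H$ form an orthonormal basis for the span of the centers. By Assumption 3, $\|H^\top\bar M-I\|_{\rm op}\le N^{1-C}$.

Write $W=ZH^\top+W_\perp$ with $Z=WH$. Under $\gamma$, the matrix $Z$ is standard Gaussian and independent of $W_\perp$.

Let $\iota=N^{-50}$ and $R_0=\mathbb E\|y-v_c\|^2$. Given the sample, call $W_\perp$ *regular* if the following hold for every $Z\in Q$:

- **(a)** For each $c$, the law of $J(x)$ given $c$ is within total variation distance $\iota$ of the law of $J_c(Z_c)$.
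- **(b)** $|\hat R(W,U)-R_0-F(Z,U)|\le\eta$ whenever $\|U\|^2\le1/\lambda$.

Comparison with $U=0$ shows that $0\le L\le1$ and $\|\hat U\|^2\le1/\lambda$. The minimizer of $F$ has $\lambda\|U\|^2\le\lambda m\le\eta$. Hence (b) implies

$$|L(W)-R_0-\Phi(Z)|\le2\eta.\tag{8}$$

**Lemma 3.** *With probability at least $1-e^{-\beta}$ over the sample, the irregular $W_\perp$ have Gaussian measure at most $e^{-3\beta}$.*

*Proof.* By Markov's inequality, it suffices to show that a Gaussian $W_\perp$ and an independent sample violate regularity with probability at most $e^{-4\beta}$.

*The scores.* Given $c$, the vector $Wx/s_c$ is Gaussian. For $Z\in Q$, its mean is within $N^{O(1)-C}$ of $a_cZ_c$. Its covariance is $GG^\top$, where

$$G=ZH^\top\Sigma_c^{1/2}/s_c+W_\perp\Sigma_c^{1/2}/s_c.$$

The first summand has norm at most $N^{O(1)-C/2}$. The rows of the second are independent centered Gaussians. Their covariance has trace in $[1-N^{1-C},1]$ and operator norm at most $N^{-C}$. By Bernstein's inequality, each inner product of these rows is within $N^{-C/4}$ of its mean, except with probability $2\exp(-\Omega(N^{C/2}))$.

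Outside these events, $\|GG^\top-I\|\le N^{O(1)-C/4}$ for all $c$ and all $Z\in Q$. For large $C$, the Gaussian KL formula and Pinsker's inequality put the law of $Wx/s_c$ within total variation distance $\iota$ of $\mathcal N(a_cZ_c,I)$. This proves (a).

*The softmax.* Under $\mathcal N(a_cZ_c,I)$, some two scores are within $N^{-52}$ of each other with probability at most $\iota$. Otherwise, since $\rho s_c\ge N^{53}$, the softmax is within $2me^{-N}\le\iota$ of the indicator vector of the winner.

For $\|U\|^2\le1/\lambda$, the function $p\mapsto\|\sum_jp_ju_j-v_c\|^2$ is bounded by $4/\lambda$ and is $(4/\lambda)$-Lipschitz on the simplex. Since $\mathbb E[y\mid x,c]=v_c$, the population square loss is therefore $R_0+F(Z,U)+O(\iota/\lambda)$.

*The sample.* Fix $W_\perp$. The loss depends on the sample only through the empirical means of $p_ip_j$, $p_jy$ and $\|y\|^2$. Each of these functions has norm at most one and is $2\rho\|x\|$-Lipschitz in $Z$. Also $\mathbb E\|x\|\le2N$.

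At a fixed $Z$, the norm of the sampling error of such a mean has expectation at most $n^{-1/2}$. By the bounded differences inequality, it is sub-Gaussian at scale $O(n^{-1/2})$. The box $Q$ has an $N^{-110}$-net of size at most $e^{N^3}$. So the expected supremum of the error over $Q$ is $O(\sqrt{N^3/n}+N^{-56})$.

By bounded differences again, this supremum is at most $\iota$ except with probability $\exp(-\Omega(n\iota^2))$. When this holds for all the means, the empirical and population losses differ by $O(m\iota/\lambda)=O(N^{-28})$. This proves (b). For large $C$, all the failure probabilities sum to at most $e^{-4\beta}$. ∎

### A.4 Proof of Theorem 3

Fix a sample that satisfies Lemma 3 and has $\frac1n\sum_l\|x_l\|^2\le N^5$. This excludes probability $O(N^{-3})$.

Let $\hat A$ and $\hat Y$ be the empirical means of $pp^\top$ and $yp^\top$. Then

$$L(W)=\tfrac1n\textstyle\sum_l\|y_l\|^2-\operatorname{tr}\big(\hat Y(\hat A+\lambda I)^{-1}\hat Y^\top\big).$$

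The softmax has bounded derivatives and $\|(\hat A+\lambda I)^{-1}\|_{\rm op}\le1/\lambda$. So $L$ is smooth, and $\|\nabla L\|$ and $\|\nabla^2L\|_{\rm op}$ are at most $N^{O(1)}$ everywhere.

**Continuous time.** Apply (F2) with $V(W)=\beta L(W)+\|W\|^2/2$ and $\nu_0=\gamma$. Since $0\le L\le1$, we have $e^{-\beta}\le q_0\le e^\beta$. It follows that

$$\nu_t\le e^{2\beta}\gamma\quad\text{for all }t,\qquad\int_0^T\!\!\int\|\nabla\sqrt{q_t}\|^2d\nu_\infty\,dt\le\beta/4.\tag{9}$$

Let $\mathcal G=\{W:Z\in Q,\ W_\perp\text{ regular}\}$. By (9) and Lemma 3, for every $t$,

$$\nu_t(W\notin\mathcal G)\le e^{2\beta}\big(2N^2e^{-\beta^2/2}+e^{-3\beta}\big)\le N^{-2}.\tag{10}$$

For each regular $W_\perp$, apply Proposition 1 to $f(Z)=\sqrt{q_t(ZH^\top+W_\perp)}$. By (8), replacing $\Phi$ by $L-R_0$ in the weight $\omega$ costs a factor of at most $e^{4\beta\eta}\le2$. Integrating over regular $W_\perp$ gives

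$$\nu_t(\mathcal G\cap\{\Phi>\varepsilon\})\le2N^{-2}+2N^{C_0}\int\|\nabla\sqrt{q_t}\|^2d\nu_\infty.$$

Take $T=N^{C_0+20}$, and let $\tau$ be uniform on $[0,T)$. By (8), (9) and (10), with probability $1-O(N^{-2})$ the diffusion at time $\tau$ satisfies

$$L\le R_0+\varepsilon+2\eta.\tag{11}$$

**Discrete time.** The iteration (1) is the Euler scheme $\tilde X$ at the times in $h\mathbb N$. For $h\le1$, unrolling (1) writes each iterate as a sum of two terms. One is a centered Gaussian with variance at most $2$ per coordinate. The other has norm at most $\beta\sup\|\nabla L\|$. Hence

$$\mathbb E\|\tilde X_t-\tilde X_{h\lfloor t/h\rfloor}\|^2\le N^{O(1)}dh.\tag{12}$$

Choose $h=T/\lceil dN^{C_1}\rceil$ with $C_1$ a large absolute constant, and take $C>C_1+1$. By (F3), (12) and Pinsker's inequality, the path laws of $\tilde X$ and of the diffusion are within total variation distance $N^{-2}$.

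The output $W=\tilde X_{h\lfloor\tau/h\rfloor}$ is a uniformly random iterate. With probability $1-O(N^{-2})$, all of the following hold:

- $\tilde X_\tau$ satisfies (11);
- $W\in\mathcal G$, by (10);
- $|L(W)-L(\tilde X_\tau)|\le\varepsilon$, by (12) and Markov's inequality.

On this event, property (b) shows that $U=\hat U(W)$ satisfies

$$F(Z,U)\le L(W)-R_0+\eta\le2\varepsilon+3\eta\le3\varepsilon.$$

**The routing.** Let $S_c=\{j:\|u_j-v_c\|<1/(2N)\}$. These sets are disjoint by Assumption 1. Markov's inequality and property (a) give

$$\Pr[J(x)\notin S_c\mid c]\le4N^2\cdot3\varepsilon/\pi_c+\iota\le12N^{-3}+\iota\le1/N.$$

In particular, each $S_c$ is nonempty. Property (a) also gives $\mathbb E\|u_{J(x)}-v_c\|^2\le3\varepsilon+4\iota/\lambda\le1/N$. The total failure probability is $O(N^{-2})\le1/N$. ∎

## B Proof of Theorem 2

Let $C$ be as in Theorem 3, and enlarge $N_0$ if necessary.

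**Theorem 4.** *Let $N\ge N_0$ and $2\le k\le m\le N$, and let Assumption 1 hold. Choose units so that $M=(\mu_1,\dots,\mu_k)$ has $k$-th singular value $1$. Assume $\|M\|_{\rm op}\le N$ and $\|\Sigma_c\|_{\rm op}\le\zeta:=N^{-C-3}$ for all $c$.*

*Let $\hat S$ be the empirical second moment of $\mathrm{poly}(d,N)$ additional unlabeled inputs. Let the diagonal matrix $\Lambda$ and the matrix $P$ hold its top $k$ eigenvalues and eigenvectors, and put $A=\Lambda^{-1/2}P^\top$. With $D=\lceil2N^C\rceil$, replace every input by*

$$\tilde x=(N^{1/4}Ax,\,0)+g\in\mathbb R^D,\qquad g\sim\mathcal N(0,I_D/D)\text{ independently}.$$

*Then the conclusion of Theorem 3 holds for these inputs, with probability at least $1-2/N$.*

*Proof.* With $n'$ unlabeled inputs, $\mathbb E\|\hat S-\mathbb Exx^\top\|^2\le\mathbb E\|x\|^4/n'$. For a suitable polynomial $n'$, Markov's inequality shows that, with probability at least $1-1/N$,

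$$\|\hat S-M\Pi M^\top\|_{\rm op}\le2\zeta,\qquad\Pi=\operatorname{diag}(\pi).$$

On this event, Weyl's inequality shows that the $k$-th eigenvalue of $\hat S$ is at least $1/(2N)$. Thus $\|A\|_{\rm op}^2\le2N$.

Since $A\hat SA^\top=I$, the square matrix $Y=AM\Pi^{1/2}$ satisfies

$$\|Y^\top Y-I\|_{\rm op}=\|YY^\top-I\|_{\rm op}\le4N\zeta.$$

Its columns are $\sqrt{\pi_c}A\mu_c$. So the new centers have pairwise cosines at most $8N\zeta\le N^{-C}$ in absolute value, and their norms lie in $[N^{1/4}/2,\,2N^{3/4}]$.

Given $A$ and $c$, the new input is Gaussian. Its covariance is $I_D/D$ plus a positive semidefinite matrix of rank at most $k$ and operator norm at most $2N^{3/2}\zeta$. This covariance has trace in $[1,2]$ and operator norm at most $N^{-C}$.

Assumptions 2 and 3 therefore hold for large $N$. Since $g$ is independent of the example, $\mathbb E[y\mid\tilde x,c]=v_c$. Theorem 3 now applies. ∎
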